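# On the rank-2 guarantee of a semidefinite programming relaxation for 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anjos introduced a semidefinite programming relaxation $R_2$ for 3-SAT and proved that its infeasibility certifies unsatisfiability, while a feasible matrix of rank at most two certifies satisfiability. We give a short, self-contained proof of this theorem. A feasible matrix of rank at most two is the Gram matrix of unit vectors in the plane, and we show that every line through the origin that avoids these vectors defines a satisfying assignment. No reduction to 2-SAT is needed. We also exhibit an unsatisfiable formula on six variables for which $R_2$ has a feasible matrix of rank three.

**Key words:** Satisfiability problem, Semidefinite programming, Matrix rank, Hyperplane rounding

## 1. Introduction

An instance of 3-SAT is a conjunction of clauses, each a disjunction of at most three literals, and the task is to decide whether all the clauses can be made true at once. A semidefinite programming (SDP) relaxation replaces products of the boolean variables by entries of a positive semidefinite matrix. Satisfying assignments give feasible matrices of rank one. It is natural to ask how large the rank of a feasible matrix can be while still forcing the formula to be satisfiable.

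De Klerk, van Maaren and Warners [5] studied the Gap relaxation and showed that it is exact for 2-SAT. Anjos [1, 2] then constructed two larger relaxations, $R_2$ and $R_3$, for which feasible matrices of rank at most two and three, respectively, certify satisfiability. These results build on a rank-2 theorem of Anjos and Wolkowicz [3] for max-cut. More recently, Sinjorgo and Sotirov [8] placed these relaxations in a common family and obtained a rank-2 guarantee for one of its members.

We give a simpler proof of the main theorem on $R_2$, namely [1, Theorem 3]. The assignment is obtained by the hyperplane rounding of Goemans and Williamson [6], whose planar version was used for max-cut by Burer, Monteiro and Zhang [4]. Our contribution is the observation that, on a solution of $R_2$ of rank at most two, this rounding never violates a clause. Two facts of plane geometry suffice to see this: three nonzero vectors cannot be pairwise orthogonal, and a line meets a circle in at most two points.

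Section 2 recalls the relaxation and its earlier analysis. Section 3 rewrites the constraints in terms of vectors, and Section 4 proves the theorem. Section 5, which is not needed for the proof, shows that the rank bound cannot be raised. Section 6 lists two further questions.

## 2. Formulation and previous analysis of the $R_2$ relaxation

Let $\Phi$ be a formula in conjunctive normal form in which the variables $x_1,\dots,x_n$ occur. As in [1], every clause has two or three literals, on distinct variables. We encode TRUE as $1$ and FALSE as $-1$. Within a given clause, put $s_i=1$ if $x_i$ appears unnegated and $s_i=-1$ if it appears negated. The clause is then false exactly when $s_ix_i=-1$ for each of its variables.

Let $\mathcal O$ consist of the singletons $\{1\},\dots,\{n\}$ and the index sets $\{i,j,k\}$ of the clauses of length three. In subscripts we abbreviate these sets as $i$ and $ijk$. The relaxation $R_2$ asks for a real symmetric positive semidefinite matrix $Y$, indexed by $\{\emptyset\}\cup\mathcal O$ and with unit diagonal, that satisfies the following equations. For each clause on two variables $x_i,x_j$,

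$$
s_iY_{\emptyset,i}+s_jY_{\emptyset,j}-s_is_jY_{i,j}=1. \tag{1}
$$

For each clause on three variables $x_i,x_j,x_k$,

$$
\begin{aligned}
&s_iY_{\emptyset,i}+s_jY_{\emptyset,j}+s_kY_{\emptyset,k}+s_is_js_kY_{\emptyset,ijk}\\
&\qquad-s_is_jY_{i,j}-s_is_kY_{i,k}-s_js_kY_{j,k}=1
\end{aligned} \tag{2}
$$

and

$$
Y_{i,j}=Y_{k,ijk},\qquad Y_{i,k}=Y_{j,ijk},\qquad Y_{j,k}=Y_{i,ijk}. \tag{3}
$$

The proof of the rank-2 guarantee in [1] proceeds by elimination. A lemma on patterned $4\times4$ matrices [3, Lemma 3.11] produces an off-diagonal entry $\pm1$ for each clause of length three, and a second lemma [3, Lemma 3.9] turns these entries into identifications between columns of $Y$. After substitution, the clause equations are factored and split into two cases. The surviving equations form the Gap relaxation of a 2-SAT instance, which is satisfiable by the exactness theorem [5, Theorem 5.1]. Its solution is finally extended to the eliminated variables.

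The argument below uses none of these three cited results, and it neither eliminates variables nor builds a second formula. Our comparison is with the proof in [1]. We know of no shorter earlier proof, although we have not examined the proof of the related result in [8].

## 3. Construction of the vector formulation

A matrix $Y$ is positive semidefinite with unit diagonal and rank at most $\rho$ if and only if $Y_{I,J}=v_I\cdot v_J$ for some unit vectors $v_I\in\mathbb R^\rho$. Fix such vectors and write $u=v_\emptyset$.

To a clause on $x_i,x_j,x_k$ we attach the unit vectors

$$
a=s_iv_i,\qquad b=s_jv_j,\qquad c=s_kv_k,\qquad d=s_is_js_k\,v_{ijk}.
$$

In this notation, (3) and (2) read

$$
a\cdot b=c\cdot d,\qquad a\cdot c=b\cdot d,\qquad b\cdot c=a\cdot d, \tag{4}
$$

$$
u\cdot(a+b+c+d)=1+a\cdot b+a\cdot c+b\cdot c. \tag{5}
$$

To a clause on $x_i,x_j$ we attach $a=d=s_iv_i$ and $b=c=s_jv_j$. Then (4) holds automatically, and (5) is equation (1) multiplied by two.

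Thus $Y$ is feasible for $R_2$ if and only if (4) and (5) hold for every clause, whatever its length.

## 4. Theoretical properties of the $R_2$ relaxation

We begin with the certificate of unsatisfiability, for which the argument is the standard one.

**Lemma 1.** *If $\Phi$ is satisfiable, then $R_2$ is feasible.*

*Proof.* Given a satisfying assignment $x$, let $v_I=\prod_{i\in I}x_i\in\{\pm1\}$ and $Y_{I,J}=v_Iv_J$. Then $Y$ is positive semidefinite with unit diagonal, and (3) holds because $x_i^2=1$. Equations (1) and (2) are the expansions of $\prod_i(1-s_ix_i)=0$, where the product runs over the variables of the clause. □

The certificate of satisfiability rests on the following lemma.

**Lemma 2.** *Let $u,a,b,c,d$ be unit vectors in $\mathbb R^2$ satisfying (4) and (5), and let $r\in\mathbb R^2$ satisfy $r\cdot u>0$. Then $r\cdot a$, $r\cdot b$ and $r\cdot c$ are not all negative.*

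*Proof.* Suppose that they are all negative. Put

$$
w=a+b+c+d,\qquad t=1+a\cdot b+a\cdot c+b\cdot c .
$$

The vectors $a+b$, $a+c$ and $b+c$ are nonzero, since each has negative inner product with $r$. Expanding shows that any two of them have inner product $t$. Three nonzero vectors in the plane cannot be pairwise orthogonal, so $t\ne0$.

By (4) we have $w\cdot a=w\cdot b=w\cdot c=t$, and by (5) we have $w\cdot u=t$. In particular $w\neq0$, and $u,a,b,c$ all lie on the line $\{z:w\cdot z=t\}$. This line meets the unit circle in at most two points. One of them is $u$, which differs from $a$, $b$ and $c$ because $r\cdot u>0$. Hence $a=b=c$.

Now (5) says that $u\cdot a+u\cdot b+u\cdot c+u\cdot d=4$. Each term is at most $1$, so $u\cdot a=1$. This means that $a=u$, a contradiction. □

Let $Y$ be feasible for $R_2$ with $\operatorname{rank}Y\le2$, and take the vectors $v_I$ of Section 3 in $\mathbb R^2$. Choose any $r\in\mathbb R^2$ orthogonal to none of these finitely many vectors. Replacing $r$ by $-r$ if necessary, assume that $r\cdot u>0$. Set

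$$
x_i=\operatorname{sign}(r\cdot v_i),\qquad i=1,\dots,n. \tag{6}
$$

If a clause were false under this assignment, its vectors $a,b,c$ would all have negative inner product with $r$, contrary to Lemma 2. Together with Lemma 1, this establishes the theorem.

**Theorem 1.** *Let $\Phi$ be an instance of 3-SAT and let $R_2$ be its relaxation, as defined in Section 2.*

- *Infeasibility of $R_2$ implies that $\Phi$ is unsatisfiable.*
- *The existence of a feasible matrix $Y$ with $\operatorname{rank}Y\le2$ implies that $\Phi$ is satisfiable. More precisely, write $Y$ as the Gram matrix of vectors $v_I\in\mathbb R^2$. Then the assignment (6) satisfies $\Phi$ for every $r$ that is orthogonal to no $v_I$ and has $r\cdot v_\emptyset>0$.*

This is [1, Theorem 3], supplemented by an explicit formula for the assignment.

## 5. Tightness of the rank-2 guarantee

In $\mathbb R^3$ there is room for three nonzero pairwise orthogonal vectors, so the first step in the proof of Lemma 2 fails. The following example shows that the rank guarantee fails with it.

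**Example 1.** Take six variables $p_i,q_i$, with $i=1,2,3$ read modulo $3$, and the three sets of literals

$$
L_i=\{p_i,\ q_i,\ \bar p_{i-1},\ q_{i-1}\}.
$$

For each three-element subset of each $L_i$, include in $\Phi$ the disjunction of its literals and the disjunction of their negations. This gives 24 clauses. A satisfying assignment must make exactly two literals of each $L_i$ true, so that

$$
p_i+q_i-p_{i-1}+q_{i-1}=0,\qquad i=1,2,3.
$$

Adding these equations gives $q_1+q_2+q_3=0$, which is impossible for values $\pm1$. Hence $\Phi$ is unsatisfiable.

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and put

$$
u=e_1,\qquad v_{p_i}=\frac{e_i+e_{i+1}}{\sqrt2},\qquad v_{q_i}=\frac{e_i-e_{i+1}}{\sqrt2}.
$$

The signed vectors $v_{p_i},v_{q_i},-v_{p_{i-1}},v_{q_{i-1}}$ of the four literals in $L_i$ sum to zero. For a clause made of three literals of $L_i$, choose the vector indexed by its triple of variables so that $d$ is the signed vector of the fourth literal. These choices do not conflict, because two different sets $L_i$ share only two variables. For the clause made of the three negated literals, all of $a,b,c,d$ change sign.

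Thus $a+b+c+d=0$ for every clause. Taking squared norms in $a+b=-(c+d)$ gives $a\cdot b=c\cdot d$, and the other equations in (4) follow in the same way. By (4), the right-hand side of (5) equals $a\cdot(a+b+c+d)$, so both sides of (5) vanish. The Gram matrix of our vectors is therefore feasible for $R_2$, and it has rank three.

## 6. Future research directions

Two questions are not addressed here. The first is whether the rank-3 guarantee for $R_3$ in [2] has an equally short geometric proof. The second arises because numerical solvers return matrices that are only approximately of low rank. It would be useful to bound the number of clauses violated by hyperplane rounding in terms of the distance from a feasible $Y$ to the matrices of rank two.
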